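# The Number of Bol-loops of Order $m\cdot 2^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed odd $m$ and $n\to\infty$ we determine the number of isomorphism classes of left Bol-loops of order $m\cdot2^n$, with a relative error that is exponentially small in the order. Almost all of these loops are semidirect products of an abelian group of order $m$ with a central extension of $C_2$ by an elementary abelian 2-group. Together with an estimate valid for all orders, this shows that as $x\to\infty$ almost all Bol-loops of order at most $x$ are 2-loops of nilpotency class two.

**Key words:** Bol-loop; semidirect product; asymptotic enumeration; Bol reflection.

**2000 Mathematics Subject Classification:** 20N05, 05A16, 20D60

## 1 Introduction

Bol-loops have been classified for orders with few prime factors, such as $8$, $2p$ and $p^2$ [4], $pq$ [10], $27$ [8] and $16$ [13]. Wagner and Wopperer [20] study an infinite family, the semidirect products $C_3\rtimes(C_2)^n$, and ask how many isomorphism classes it contains. We answer this question asymptotically for *all* Bol-loops of order $3\cdot2^n$, and more generally of order $m\cdot 2^n$ with $m$ odd and fixed. Their construction turns out to be the typical one, once $(C_2)^n$ is replaced by a loop of class two. We know of no earlier asymptotic formula for Bol-loops of order $2^n$, even for the logarithm of their number.

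A *loop* is a set with a binary operation that has a neutral element and bijective left and right translations. By a *Bol-loop* we mean a finite loop satisfying the left Bol identity $x(y(xz))=(x(yx))z$. It is *proper* if it is not associative. We write $f(N)$ for the number of isomorphism classes of Bol-loops of order $N$, and "almost all" always refers to isomorphism classes. Logarithms have base 2. Throughout,

$$N=mM,\qquad M=2^n,\qquad d=n-1,\qquad \nu=\log N,\qquad m=p_1\cdots p_t=\prod_p p^{e_p},$$

where the $p_i$ are odd primes.

Let $n\ge2$, $V=\mathbb F_2^d$ and $U=C_{p_1}\times\dots\times C_{p_t}$. We write $U$ additively and let $\{\pm1\}^t$ act on it coordinatewise. Take arbitrary mappings $\ell\colon V\to V^*$ and $\Psi\colon V\to\{\pm1\}^t$ with $\ell_0=0$ and $\Psi_0=1$. The *standard loop* $B(\ell,\Psi)$ is the set $U\times\mathbb F_2\times V$ with the multiplication

$$(u,a,x)(u',a',x')=\bigl(u+\Psi_xu',\ a+a'+\ell_x(x'),\ x+x'\bigr).$$

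It is a semidirect product in the sense of [3] and [20]. The construction is not new: it is a special case of the extensions of Kinyon, Phillips and Vojtěchovský [11, Sections 4–6]. For related extensions see [9].

Our main result, Theorem 2, states that for fixed $m$ and $n\to\infty$ almost all Bol-loops of order $N$ are standard, and that $f(N)$ is asymptotic to

$$\Lambda(m,n)=\frac{2^{(d+t)(2^d-1)}}{2^{\binom d2}\,|GL_d(2)|\,\prod_p e_p!}.$$

Theorem 1 gives $\log f(N)=\frac12M\nu+o(N\nu)$ uniformly in $m$. It follows that almost all Bol-loops are 2-loops of class two. For groups the corresponding statement was proved recently by Su and Xia [19]; see also [12]. The two problems have very different scales, since $f(2^n)$ is doubly exponential in $n$.

We use the solvability of groups of odd order, standard facts on coprime action [7], and the following three theorems. Here $O(G)$ is the largest normal subgroup of odd order of $G$.

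* **(P)** There are at most $2^{O(\log^3x)}$ groups of order at most $x$ [17]. This depends on the classification of finite simple groups.
* **(BFC)** If all conjugacy classes of $G$ have at most $c$ elements, then $|G'|$ is bounded in terms of $c$ [15], [21].
* **(Z\*)** If an involution $\tau$ of a Sylow 2-subgroup $P$ of a finite group $G$ satisfies $\tau^G\cap P=\{\tau\}$, then $\tau$ is central modulo $O(G)$ [6].

Permutations act on the left, $g^h=h^{-1}gh$ and $[g,h]=g^{-1}g^h$. The 2-part of an integer $j$ is denoted by $j_2$.

## 2 Standard Bol-loops

Let $G$ be the group of all permutations

$$(u',a',x')\mapsto(u+\psi u',\ a+a'+\lambda(x'),\ x+x')$$

of $U\times\mathbb F_2\times V$, where $\psi\in\{\pm1\}^t$ and $\lambda\in V^*$. Sending this permutation to $(\psi,\lambda,x)$ is a homomorphism onto an elementary abelian 2-group. We denote its kernel by $T$.

**Remark 1** A sharply transitive union of cosets of $T$ in $G$ contains exactly one coset for each $x\in V$. So the sets of left translations of standard loops are precisely the sharply transitive unions of cosets of $T$ that contain the identity. Since $ghg\in hT$ for all $g,h\in G$, standard loops are Bol-loops.

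**Proposition 1** *For fixed $m$ there are $\bigl(1+O(2^{-2^{d-1}})\bigr)\Lambda(m,n)$ isomorphism classes of standard loops of order $N$.*

**Proof** Let $g\in GL(V)$, let $\beta$ be an alternating bilinear form on $V$, and let $\pi$ permute coordinates of $\{\pm1\}^t$ belonging to equal primes. These triples form a group $\mathcal A$ whose order is the denominator of $\Lambda(m,n)$. It acts on the $2^{(d+t)(2^d-1)}$ pairs $(\ell,\Psi)$ by

$$\ell'_{gx}(gy)=\ell_x(y)+\beta(x,y),\qquad \Psi'_{gx}=\pi(\Psi_x).$$

If $c$ is a quadratic form with polarization $\beta$, then $(u,a,x)\mapsto(\pi u,a+c(x),gx)$ is an isomorphism from $B(\ell,\Psi)$ to $B(\ell',\Psi')$.

Call a pair *generic* if $\ell_x(x)\ne0$ for some $x$ and the $t$ coordinate functions of $\Psi$ are distinct. Consider an isomorphism between the loops of two generic pairs. The squares generate $U\times\mathbb F_2$, so the isomorphism induces an automorphism $\alpha$ of $U$. Modulo $U$ it has the form $(a,x)\mapsto(a+c(x),gx)$ with $g\in GL(V)$ and $c(0)=0$. Then

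$$\ell'_{gx}(gy)+\ell_x(y)=c(x+y)+c(x)+c(y).$$

This function is linear in $y$, symmetric, and zero for $x=y$. It is therefore an alternating form.

For $h=(u,a,x)$ and $v\in U$ we have $hv=(\Psi_xv)h$. Hence $\alpha\Psi_x=\Psi'_{gx}\alpha$. The factors $C_{p_i}$ are the only subgroups of prime order invariant under all $\Psi_x$, so $\alpha$ permutes them. The two pairs thus lie in one $\mathcal A$-orbit.

The proportion of non-generic pairs is $O(2^{-2^d})$. A nontrivial element of $\mathcal A$ with $g=1$ fixes no generic pair. If $g\ne1$, then $g$ has at most $\frac34 2^d$ cycles on $V$, so the element fixes at most a proportion $2^{-(d+t)2^{d-2}}$ of all pairs. As $|\mathcal A|=2^{O(d^2)}$, the assertion follows. □

**Remark 2** Theorem 1 and Corollary 2 of [20] need correction. Consider $C_3\rtimes\mathbb F_2^n$ with $(u,x)(u',x')=(u+\Psi_xu',x+x')$. As above, two such loops are isomorphic only if their functions $\Psi$ lie in one $GL_n(2)$-orbit. So there are at least $(2^{2^n-1}-2^n)/|GL_n(2)|$ classes of proper loops, which exceeds $2^n-1$ for large $n$. For $n=3$, let $\Psi$ equal $-1$ exactly on a line, respectively a triangle, of the Fano plane. The two proper loops obtained are not isomorphic, although each has eight elements of order 6.

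## 3 Systems of involutions

To bound $f(N)$ from above we use Bol reflections. This translation into group theory is well known (cf. [1], [2], [5]).

Let $Q$ be a Bol-loop of order $N$, and let $\Omega$ be the union of the two *sides* $\Omega_i=Q\times\{i\}$, $i=0,1$. Let $\sigma_x$ be the involution exchanging $(y,0)$ and $(xy,1)$ for all $y$. The Bol identity and the left inverse property [18] give $\sigma_x\sigma_y\sigma_x=\sigma_{x(y^{-1}x)}$. So the $\sigma_x$ form a *system*, by which we mean a set $\Sigma$ of involutions exchanging the sides such that

* any two points on opposite sides are exchanged by exactly one member of $\Sigma$;
* $\sigma\tau\sigma\in\Sigma$ for all $\sigma,\tau\in\Sigma$.

The group $\Gamma=\langle\Sigma\rangle$ is transitive. The set $\Sigma$ is a union of conjugacy classes of $\Gamma$, which we call the *classes of $\Sigma$*. A product of two distinct members of $\Sigma$ has no fixed point. An element of $\Gamma$ that fixes two points exchanged by $\sigma\in\Sigma$ commutes with $\sigma$.

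Put $\omega=(1,0)$ and $H=\Gamma_\omega$. Then $Q$ is isomorphic to the loop on $\Omega_0$ with neutral element $\omega$ whose left translations are induced by $\sigma_1\Sigma$. So a system with base point $\omega$ yields at most $N$ loops. We shall often use that

$$|Ag\omega|\le|g^A|\qquad\text{for } A\le H,\ g\in\Gamma.\tag{1}$$

The first lemma refines the usual doubling argument for subsquares of a Latin square (cf. [14]).

**Lemma 1** *Let $A\le H$ and $Z_1,\dots,Z_s\subseteq\Omega$, where $Z_1\subseteq\Omega_1$ and $|Z_i\cap\Omega_1|\ge\delta_iN>0$. Suppose that the points of $Z_i$ lie in $A$-orbits of length at most $k_i$, where $1\le k_1\le\dots\le k_s$. Then the pointwise stabilizer of $\bigcup Z_i$ in $A$ has index at most*

$$k_1^{1+\nu}\prod_{i=2}^s(k_i/k_{i-1})^{\log(1/\delta_{i-1})}.$$

**Proof** Let $B\le\Gamma$ fix a point on each side. For a fixed point $\alpha$, the map $\sigma\mapsto\sigma\alpha$ is a $B$-equivariant bijection from $\Sigma$ to the opposite side. So $B$ fixes exactly $\varphi(B)=|C_\Sigma(B)|$ points on each side.

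Suppose that $B$ moves $\gamma$. The points $\sigma\gamma$ with $\sigma\in C_\Sigma(B)$ are fixed by $B_\gamma$ but not by $B$. Hence $\varphi(B_\gamma)\ge2\varphi(B)$.

Starting with $A$, stabilize one point of $Z_1$. Then run through $Z_1,\dots,Z_s$, passing to the stabilizer whenever a point is not yet fixed. There are at most $1+\nu$ steps in all. Once $Z_{i-1}$ is fixed we have $\varphi\ge\delta_{i-1}N$, so at most $\log(1/\delta_{i-1})$ steps remain. A step in $Z_i$ has index at most $k_i$, and the bound follows. □

In particular $|\Gamma|\le2N^{2+\nu}$. So $\Gamma$ has at most $2^{O(\nu^4)}$ subgroups.

We call the permutation group $\Gamma$, together with the sides and $\omega$, the *frame* of $\Sigma$. A frame is determined by an abstract group and two of its subgroups. By (P) there are at most $2^{O(\nu^6)}$ frames up to isomorphism. We fix a representative of each and count the systems with that frame.

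**Lemma 2** *Let $F$ be a normal subgroup of $\Gamma$ that meets $\Sigma$ and has $j$ orbits. Then $j$ divides $N$, and $j$ is 1 or even. A Sylow 2-subgroup of $F$ contains at most $M/j_2$ members of $\Sigma$. If it contains more than $M/2$, then $F$ is transitive.*

**Proof** Every $F$-orbit has $N/j$ points on each side, so it is stabilized by exactly $N/j$ members of $\Sigma$. On average, therefore, a member of $\Sigma$ stabilizes one orbit. If $j$ is odd, every involution stabilizes at least one orbit, so every member of $\Sigma$ stabilizes exactly one. But a member of $\Sigma\cap F$ stabilizes all of them, and $j=1$.

Choose a Sylow 2-subgroup $P$ of $F$ containing a Sylow 2-subgroup of $F_\omega$. Then $|P\omega|=2M/j_2$. Since $P$ meets $\Sigma$, half of these points lie in $\Omega_1$. The map $\sigma\mapsto\sigma\omega$ is injective on $\Sigma$, so $|\Sigma\cap P|\le M/j_2$. All Sylow 2-subgroups of $F$ are conjugate, and the remaining assertions follow. □

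We also need some elementary observations.

**Lemma 3**

*(a) A connected graph on $v$ vertices with all degrees at least $\delta v$ has diameter at most $3/\delta$.*

*(b) Let $X\subseteq\Sigma$ consist of at least $\delta N$ elements, each with at most $D$ conjugates in $\Gamma$. Then the points of $\langle X\rangle\omega$ lie in $H$-orbits of length at most $D^{6/\delta}$.*

*(c) A transitive group of degree $j$ has a transitive subgroup generated by $O(\log j)$ elements.*

**Proof** (a) Take every third vertex of a shortest path. These vertices have disjoint neighbourhoods.

(b) By (a), each such point is $g\omega$ for a product $g$ of at most $6/\delta$ members of $X$. Now apply (1).

(c) Suppose that a subgroup has $u\ge2$ orbits. At least $u/2$ of them contain at most half of the points. A random element fails to stabilize such an orbit with probability at least $1/2$. So some element fails to stabilize at least $u/4$ orbits, and adjoining it leaves at most $7u/8$ orbits. □

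## 4 Bol-loops of arbitrary order

In this section $N\to\infty$, and all estimates are uniform in $m$. Put $D=\nu^2$ and $\delta=\nu^{-1/2}$. For a system $\Sigma$, let $X$ be the union of its classes of size at most $D$. We call $\Sigma$ *thin* if $|X|\le\delta N$.

To a system that is not thin we attach the following data.

* $F$ is the kernel of the action of $\Gamma$ on the orbits of $\langle X\rangle$, and $j<1/\delta$ is the number of these orbits.
* $P$ is a Sylow 2-subgroup of $F$ such that $S=P_\omega$ is a Sylow 2-subgroup of $F_\omega$.
* $r$ and $r_F$ are the numbers of $\Gamma$-classes and of $F$-classes in $X$.
* $b\ge0$ is the least integer such that at least $N\nu^{-3}$ elements of $X\cap P$ have at most $2^b$ conjugates under $P$.

Every $F$-class in $X$ meets $P$, so $|X\cap P|\ge|X|/D>N\nu^{-3}$. Hence $b$ exists and $2^b\le D$. The minimality of $b$ and Lemma 2 give

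$$r_F\le 2^{-b}M/j_2+N\nu^{-3}.\tag{2}$$

The frame together with these data is the *type* of $\Sigma$. There are at most $2^{O(\nu^6)}$ types.

**Proposition 2** *There are at most $2^{o(N\nu)}$ thin systems. There are at most $2^{\eta\nu+o(N\nu)}$ systems of a given type, where*

$$\eta=\min\{(b+\log j)\,r,\ (b+1)r_F-r\}.$$

**Proof** The set $\Sigma\setminus X$ has at most $N/D$ classes, so there are at most $|\Gamma|^{N/D}=2^{O(N)}$ choices for it. It remains to count the sets $X$.

Label each $\sigma\in X$ by the point $\sigma\omega$. Let $\omega\in Y\subseteq\Omega$, and let $g_1,\dots,g_s\in\Gamma$ be fixed elements with $\langle g_1,\dots,g_s\rangle Y=\Omega$. Since $\sigma(gy)=g\sigma^g(y)$, the set $X$ is determined by the restrictions $\sigma|_Y$ and the conjugation action of the $g_i$ on the labels. Once the partition of the labels into $\Gamma$-classes is known, there are at most $D^{s|X|}$ choices for this action.

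For thin systems take $Y=\{\omega\}$ and $s=O(\nu)$, using Lemma 3(c). This gives at most $2^NN^{\delta N}D^{s\delta N}=2^{o(N\nu)}$ choices.

Now fix a type and put $Y=F\omega$. By Lemma 3(b), the $S$-orbits on $Y$ have length at most $E=D^{6/\delta}$, and $\log E=O(\sqrt\nu\log\nu)$. By (1), at least $N\nu^{-3}$ points of $Y\cap\Omega_1$ lie in $S$-orbits of length at most $2^b$. Apply Lemma 1 to this set of points, to $Y$ and to $\Omega$, with the bounds $2^b$, $E$ and $N$. If $S^Y$ denotes the group induced on $Y$, we obtain

$$\log|S^Y|\le(b+o(1))\nu,\qquad \log|S|\le(b+\log j+o(1))\nu.$$

An element of $P$ with a prescribed image of $\omega$ can be chosen in at most $|S|$ ways. Choosing a representative in $P$ of each $\Gamma$-class thus gives at most $2^N|S|^r$ sets $X$. This is the first bound.

For the second bound, choose only the restrictions to $Y$ of representatives in $P$ of the $F$-classes. This can be done in at most $2^N|S^Y|^{r_F}$ ways. Conjugation by $F$ then yields all restrictions $\sigma|_Y$ and the partition into $F$-classes. These can be grouped into $r$ $\Gamma$-classes in at most $2^NN^{r_F-r}$ ways. Finally we may take $s=O(\log j)$, and then $D^{s|X|}=2^{o(N\nu)}$. □

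**Theorem 1** *Let $M$ be the 2-part of $N$. As $N\to\infty$,*

$$\log f(N)=\tfrac12M\log N+o(N\log N).$$

*Moreover $\log f(N)=O(M\log^2N+\log^6N)$.*

**Proof** If $j=1$, then (2) gives $\eta\le br\le b2^{-b}M+o(N)$. If $j>1$, then $j$ is even and $\eta\le(b+1)2^{-b}M/2+o(N)$. In both cases $\eta\le M/2+o(N)$, which proves the upper bound.

The products of $C_m$ with the standard loops of order $M$ give $\log f(N)\ge nM/2-O(M)$, by Proposition 1. Since $M\log m\le N$, this is the required lower bound.

Finally, a system has at most $M$ classes by Lemma 2. So each frame carries at most $|\Gamma|^M$ systems. □

## 5 Bol-loops of order $m\cdot2^n$

From now on $m$ is fixed. We show that the loops not isomorphic to standard loops are exponentially rare.

**Proposition 3** *There is $\varepsilon=\varepsilon(m)>0$ such that, for large $n$, at most $2^{(d+t-\varepsilon)M/2}$ isomorphism classes of Bol-loops of order $N$ contain no standard loop.*

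The proof is given after Lemmas 4–9. Suppose that the proposition is false. By Proposition 2 we may discard the thin systems. Then for an infinite sequence of values of $n$ there is a family $\mathcal F$ of systems of one type, each yielding a non-standard loop, with

$$\log|\mathcal F|\ge(d+t)M/2-o(M).\tag{3}$$

We take $n$ large in this sequence, and *bounded* means bounded independently of $n$.

Put $k=2^b$, $\Delta=P\omega$ and $\Delta_i=\Delta\cap\Omega_i$. We call $\sigma\in P$ *good* if it belongs to some member of $\mathcal F$ and satisfies

$$|\sigma^\Gamma|\le40m,\qquad|\sigma^\Gamma\cap P|\le k.$$

**Lemma 4** *We have $F=\Gamma$ and $k\in\{2,4\}$. Every $\Sigma\in\mathcal F$ has $(1/k+o(1))M$ classes and contains at least $4M/5$ good elements, which lie in at least $M/5$ classes. All $H$-orbits have bounded length.*

**Proof** By (3) and Proposition 2 we have $\eta\ge M/2-o(M)$. Suppose that $j>1$. Then (2) forces $j_2=2$, so $\log j\le\kappa:=\log 2m$. Average the two terms defining $\eta$ with weights $1$ and $b+\kappa$. This gives

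$$\eta\le\frac{b+\kappa}{b+\kappa+1}\,(b+1)r_F\le\frac{b+\kappa}{b+\kappa+1}\cdot\frac{b+1}{2^b}\cdot\frac M2+o(M).$$

The supremum over integers $b\ge0$ of the coefficient of $M/2$ is less than 1, a contradiction. Hence $j=1$, $F=\Gamma$ and $\eta=br$. Now (2) gives $b\in\{1,2\}$ and $r=(1/k+o(1))M$. Only $o(M)$ classes lie outside $X$.

By the choice of $b$, all but $o(M)$ classes meet $P$ in at least $k$ elements. Since $|\Sigma\cap P|\le M$, all but $o(M)$ meet it in exactly $k$. At most $M/40$ classes have more than $40m$ elements. So at least $4M/(5k)$ classes contain $k$ good elements each.

By Lemma 2 these classes generate a transitive group. Lemma 3(b) now bounds the $H$-orbits. □

Thus $P$ is a Sylow 2-subgroup of $\Gamma$, $|\Delta_i|=M$ and $|P|=2M|S|$. Note also that $k=2b$.

**Lemma 5**

*(a) A subgroup of bounded index in $S$ has only boundedly many points in orbits of length less than $k$.*

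*(b) The proportion of good elements in $P$ is bounded away from zero.*

**Proof** By (1), at least $4M/5$ points of $\Delta_1$ lie in $S$-orbits of length at most $k$. Lemma 1, applied to these points and to $\Omega$, gives $|S|=O(N^b)$.

Let $A\le S$ have $w>0$ points of $\Omega_1$ in orbits of length at most $k/2$. Placing these points first in Lemma 1 gives

$$|A|=O\bigl((k/2)^{\nu}\,2^{\log(N/w)}\bigr)=O(N^b/w).$$

For $q\in\Omega_1$, the group $A_q$ has bounded index in $A$. It commutes with a member of $\Sigma$, so it acts equivalently on the two sides. Consequently

$$A\text{ has }O(N^b/|A|)\text{ points of }\Omega\text{ in orbits of length less than }k.\tag{4}$$

Let $r^*$ be the largest number of classes of a member of $\mathcal F$. Choosing representatives in $P$, we get

$$2^{\nu M/2-O(M)}\le|\mathcal F|\le2^M|S|^{r^*}.\tag{5}$$

Together with Lemma 4 this gives $|S|\ge N^{b-o(1)}$. The classes $K$ of a system give disjoint nonempty $S$-invariant subsets $(K\cap P)\omega$ of $\Delta_1$. So (4) yields

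$$r^*\le M/k+O(N^b/|S|)\le M/k+N^{o(1)}.$$

Substituting this in (5) gives $\log|S|=b\nu-O(1)$. Now (a) follows from (4), and also $r^*\le M/k+O(1)$.

Let $\gamma$ be the number of good elements, and put $u=\lfloor M/5\rfloor$. We may choose $u$ of the class representatives to be good. Hence

$$|\mathcal F|\le\binom\gamma u2^M|S|^{r^*-u}\le\Bigl(\frac{3\gamma}{u|S|}\Bigr)^u2^{\nu M/2+O(M)}.$$

Comparison with (5) proves (b). □

Let $F_0$ be the normal closure in $\Gamma$ of the good elements. The next proof begins with an argument of P. M. Neumann [16].

**Lemma 6** *There are a semiregular normal subgroup $W\le Z(F_0)$ of $\Gamma$, which has order $k$ and preserves the sides, and a set $\mathcal E\subseteq\Delta_1$ of bounded size, such that*

$$\tau^\Gamma\cap P=\tau W\quad\text{for every good }\tau\text{ with }\tau\omega\notin\mathcal E.$$

**Proof** The good elements generate a subgroup $P_1$ of bounded index in $P$. By Lemmas 5(b) and 3(a), every element of $P_1$ is a product of boundedly many good elements. It therefore has boundedly many conjugates. By (BFC), $|P_1'|$ is bounded. So $A=S\cap C_{P_1}(P_1')$ has bounded index in $S$.

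By Lemma 5(a), all but $O(|S|)$ good elements $\sigma$ satisfy $|A\sigma\omega|\ge k$. For these, (1) shows that $\sigma^A=\sigma^\Gamma\cap P$ has exactly $k$ elements. For $a,a'\in A$ we have $[\sigma,aa']=[\sigma,a'][\sigma,a]$. Hence $\sigma^A=\sigma W_\sigma$ for a subgroup $W_\sigma\le P_1'$ of order $k$.

Since $P_1'$ has boundedly many subgroups, one group $W$ occurs as $W_\sigma$ for a proportion of the elements of $P$ that is bounded away from zero. For any such $\sigma$,

$$W=\{\tau\tau' : \tau,\tau'\in\sigma^\Gamma\cap P\}.\tag{6}$$

Thus $W$ is semiregular, preserves the sides, lies in $F_0$ and is normal in $P$.

All these $\sigma$ lie in the preimage $P_0$ of $Z(P/W)$. So $S_0=S\cap P_0$ has bounded index in $S$. For $g\in P$ and $B\le S_0$ we have $g^B\subseteq gW$. By (1),

$$|Bg\omega|\ge k\quad\Longrightarrow\quad g^B=gW.\tag{7}$$

We can therefore take for $\mathcal E$ the set of points of $\Delta_1$ in $S_0$-orbits shorter than $k$.

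Let $h\in\Gamma$ have at most $40m$ conjugates. Then $B=C_{S_0}(h)$ has bounded index in $S$, and $|C_P(h)\omega|\ge 2M/(40m)$. By Lemma 5(a) and (7), some $g\in C_P(h)$ satisfies $gW=g^B\subseteq C_\Gamma(h)$. So $h$ centralizes $W$. This proves $W\le Z(F_0)$.

By the Frattini argument, $\Gamma=F_0N_\Gamma(P\cap F_0)$. The second factor preserves $\sigma^\Gamma\cap P$, so it normalizes $W$ by (6). Hence $W$ is normal in $\Gamma$. □

Put $\mathcal O=O(\Gamma)$ and $P_2=\{g\in P:[g,\Gamma]\le \mathcal OW\}$.

**Lemma 7**

*(a) Every good $\tau$ with $\tau^\Gamma\cap P=\tau W$ lies in $P_2$.*

*(b) Every $\mathcal O$-orbit has length $m$ and meets $\Delta$ in exactly one point.*

*(c) $SW$ is normal in $P$, and $\bar P=P/SW$ is elementary abelian of order $2M/k$.*

*(d) For every $\Sigma\in\mathcal F$, all elements of $\Sigma\cap P$ are good. In particular $W\le Z(\Gamma)$.*

**Proof** Let $J/W=O(\Gamma/W)$. Applying (Z\*) in $\Gamma/W$ gives $[\tau,\Gamma]\le J\cap F_0$. This normal subgroup of $\Gamma$ has the central Sylow 2-subgroup $W$. It is thus the direct product of $W$ and a group of odd order, and it lies in $\mathcal OW$. This proves (a).

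The subgroup $\mathcal OP_2$ is normal in $\Gamma$. It contains at least $4M/5-O(1)$ elements of $\Sigma\cap P$, so it is transitive by Lemma 2. Hence $\Omega=\mathcal O\Delta$. The $\mathcal O$-orbits have a common length dividing $m$, and $|\Omega|=m|\Delta|$. This gives (b).

On the set of $\mathcal OW$-orbits, $P_2$ induces a transitive central subgroup of the group induced by $\Gamma$. The latter group is therefore abelian and regular. It is generated by involutions, and by (b) the stabilizer of $\mathcal OW\omega$ in $P$ is $SW$. This proves (c).

It also shows that all conjugates of $\tau\in\Sigma\cap P$ map $\omega$ into $\mathcal OW\tau\omega$. This set has $km$ points, of which $k$ lie in $\Delta$. So $\tau$ is good, $F_0=\Gamma$, and (d) follows. □

To study $\mathcal O$ we recall some facts on coprime action. Let $A$ be an elementary abelian subgroup of $P$. Since $\mathcal O$ is solvable, Maschke's theorem provides an $A$-invariant subnormal series of $\mathcal O$ with factors of prime order. Each factor gives a *weight* $(p,\lambda)$, consisting of its order and the character $\lambda\colon A\to\{\pm1\}$ by which $A$ acts on it. Weights are counted with multiplicity.

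The weights of an $A$-invariant subgroup are among those of $\mathcal O$. For $B\le A$, the weights of $C_{\mathcal O}(B)$ are exactly those trivial on $B$. An element $a\in A$ inverts exactly $|\mathcal O:C_{\mathcal O}(a)|$ elements of $\mathcal O$. The same statements hold for $A$-invariant subgroups in place of $\mathcal O$.

Now let $R\le S\cap Z(P)$ be elementary abelian. Removing the $R$-weights of $\mathcal O_\omega$ from those of $\mathcal O$ leaves $t$ weights $(p_i,\chi_i)$. The number of fixed points of $B\le R$ in $\mathcal O\omega$ is

$$|C_{\mathcal O}(B):C_{\mathcal O_\omega}(B)|=\prod_{\chi_i|_B=1}p_i.\tag{8}$$

An element of $R$ that is trivial on $\mathcal O\omega$ is trivial on $P\mathcal O\omega=\Omega$, because it is central in $P$. So $(\chi_1,\dots,\chi_t)$ is injective on $R$, and $|R|\le2^t$.

**Lemma 8** *We have $k=2$ and $\Gamma=\mathcal OP$, and $P/W$ is elementary abelian. For every $\Sigma\in\mathcal F$, the set $\Sigma\cap P$ generates $P$, and each of its elements $\tau$ satisfies $|\tau^{\mathcal O}|=m$. There is an elementary abelian group $R\le S\cap Z(P)$ of order $2^t$ with a coset $\sigma R$ consisting of good elements.*

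**Proof** We have $[P_2,P]\le \mathcal OW\cap P=W$. For $h\in S\cap P_2$, the map $\theta(h)\colon g\mapsto[h,g]$ is thus a homomorphism from $P$ to $W$. It is trivial on $W$, and also on $S$ because $S\cap W=1$. In particular $S\cap P_2$ is abelian. Let $S_1$ be its subgroup of elements of order at most 2, and let $R$ be the kernel of

$$\theta\colon S_1\to\operatorname{Hom}(\bar P,W).$$

Then $R\le Z(P)$, so $|R|\le2^t$.

For $q\in\Delta_1\setminus\mathcal E$, let $a(q)$ be the number of good elements mapping $\omega$ to $q$. Any two such elements $\tau,\tau'$ lie in $P_2$. Their product fixes $\omega$ and $q$, so it commutes with $\tau$ and has order at most 2. Hence $\tau'\in\tau C_{S_1}(\tau)$. The image $\bar\tau$ of $\tau$ in $\bar P$ is nontrivial, and $\bar P$ has rank $n+1-b$. Therefore

$$a(q)\le|C_{S_1}(\tau)|\le|R|\,k^{n-b}\le2^tk^{n-b}.\tag{9}$$

Choose one point $q$ in each $W$-orbit on $\Delta_1$ that avoids $\mathcal E$. The elements of $\Sigma\cap P$ that send $\omega$ into this orbit form either the empty set or a coset $\tau W$ with $\tau\omega=q$. Only boundedly many points of $\Delta_1$ remain. Since $\Sigma\cap P$ determines $\Sigma$,

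$$\log|\mathcal F|\le\sum_q\log(1+a(q))+O(\nu).$$

For $k=4$ the right side is at most $(d-1+t/2)M/2+o(M)$, contrary to (3). So $k=2$. By (3) and (9), all but $o(M)$ of the chosen points then satisfy

$$a(q)>(1-2^{-t-1})\,2^{t+d}.$$

For such a point, the last two inequalities in (9) are equalities. So $|R|=2^t$, and $\theta(S_1)$ contains every homomorphism vanishing at $\bar\tau$. Moreover, fewer than $2^d$ elements of $\tau C_{S_1}(\tau)$ fail to be good. One of the $2^d$ cosets of $R$ in this set therefore consists of good elements.

Two such points give different elements $\bar\tau$, so $\theta$ is surjective. Hence $\tau^{S_1}=\tau W$ for every $\tau\in\Sigma\cap P$. By Lemma 7(d) and (a), all these $\tau$ lie in $P_2$. Thus $\Gamma=\mathcal OP_2$ and $P=P_2$.

It follows that $\Sigma$ is the union of the sets $\tau^{\mathcal O}\subseteq \mathcal O\tau$ with $\tau\in\Sigma\cap P$. There are at most $M$ such sets, each of size at most $m$, so each has size exactly $m$. Finally $\Sigma\cap P$ generates $P\cong\Gamma/\mathcal O$, and the abelian group $P/W$ is generated by involutions. □

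We can now determine $\mathcal O$. Let $P^+$ be the subgroup of $P$ preserving the sides.

**Lemma 9** *We have $\mathcal O=\mathcal O_1\times\dots\times \mathcal O_t$ with $\mathcal O_i\cong C_{p_i}\times C_{p_i}$, and $\mathcal O_\omega$ is the product of one subgroup of order $p_i$ from each $\mathcal O_i$. Every element of $P^+$ acts on each $\mathcal O_i$ as $1$ or $-1$. For every good $\tau$, the group $[\tau,\mathcal O]$ is a complement to $\mathcal O_\omega$ in $\mathcal O$.*

**Proof** Take $R$ and $\sigma$ from Lemma 8. The $\chi_i$ form a basis of the character group of $R$. We first find the weights of $A=R\times\langle\sigma\rangle$ on $\mathcal O$.

Fix an odd prime $p$, allowing $e_p=0$. Let $n_\chi^\pm$ count the weights $(p,\lambda)$ with $\lambda|_R=\chi$ and $\lambda(\sigma)=\pm1$. For every $\rho\in R$ we have $|\mathcal O:C_{\mathcal O}(\sigma\rho)|=m$. So exactly $e_p$ of the weights belonging to $p$ take the value $-1$ at $\sigma\rho$. Thus

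$$\sum_\chi(n_\chi^+-n_\chi^-)\chi(\rho)$$

does not depend on $\rho$, and $n_\chi^+=n_\chi^-$ for $\chi\ne1$.

Also $\sum_\chi n_\chi^-=e_p$, and each of the $e_p$ characters $\chi_i$ with $p_i=p$ occurs. Hence $n^\pm_{\chi_i}=1$ for these $i$, and all the other numbers $n_\chi^\pm$ vanish, except possibly $n_1^+$. So the nontrivial weights are precisely the $(p_i,\lambda_i^\pm)$, where $\lambda_i^\pm$ are the two extensions of $\chi_i$ to $A$. Each occurs once. The product of two distinct characters among these does not occur as a weight.

Let $(p,\lambda)$ be a nontrivial weight and $a\in A\setminus\ker\lambda$. The set $I_\lambda$ of elements of $C_{\mathcal O}(\ker\lambda)$ inverted by $a$ has $p$ elements. Choose $x\in C_{\mathcal O}(\ker\lambda)$ mapping to a generator of the factor with this weight. Then $x^{-1}x^a$ lies in $I_\lambda$ and has order divisible by $p$. As $I_\lambda$ is closed under powers, it is a cyclic group of order $p$.

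Let $\mu\ne\lambda$ be another of these characters, and choose $a\in\ker\mu\setminus\ker\lambda$. The only nontrivial weights of $C_{\mathcal O}(\ker\lambda\cap\ker\mu)$ are those of $\lambda$ and $\mu$. So the elements of this group inverted by $a$ form exactly $I_\lambda$. As $I_\mu$ centralizes $a$, it normalizes $I_\lambda$. By symmetry the two groups normalize each other. They intersect trivially, so they commute.

Hence $I=\prod I_\lambda$ is abelian of order $m^2$. It is normalized by $C=C_{\mathcal O}(A)=C_{\mathcal O}(R)$, and comparing orders gives $\mathcal O=CI$. Both $I=[\mathcal O,R]$ and $C$ are normalized by $P$.

By (8), $\omega$ is the only fixed point of $R$ in $\mathcal O\omega$. So $C$ fixes $\omega$, and therefore every point of $\Delta$. Consequently $C$ centralizes $\Sigma\cap P$, and $\Sigma\subseteq IP$. This proves $\mathcal O=I$.

Put $\mathcal O_i=I_{\lambda_i^+}\times I_{\lambda_i^-}$. Since $R$ acts on the $\mathcal O_i$ by distinct characters, every $R$-invariant subgroup of $\mathcal O$ is the product of its intersections with the $\mathcal O_i$. The definition of the $\chi_i$ now gives the assertion on $\mathcal O_\omega$.

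For good $\tau$ we have $\tau^{\mathcal O}=\tau[\tau,\mathcal O]$. So $[\tau,\mathcal O]$ is semiregular of order $m$, and it is a complement to $\mathcal O_\omega$. In particular $|[\tau,\mathcal O_i]|=p_i$.

The group $P$ acts on $\mathcal O$ through the elementary abelian group $P/W$. It therefore normalizes each $I_\lambda$ and acts on it by signs. Thus $\tau$ inverts exactly one of $I_{\lambda_i^+}$ and $I_{\lambda_i^-}$. Every element of $P^+$ is a product of an even number of good elements, so it acts on both with the same sign. □

**Proof of Proposition 3** Identify $\mathcal O/\mathcal O_\omega$ with $U$ by Lemma 9. As $P^+$ normalizes $\mathcal O_\omega$, Lemma 7(b) shows that $(o\mathcal O_\omega,y)\mapsto oy$ is a bijection from $U\times\Delta_0$ to $\Omega_0$. The group $\mathcal O$ acts by translations of $U$. An element $g\in P^+$ acts by $(u,y)\mapsto(\psi u,gy)$ for some $\psi\in\{\pm1\}^t$.

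Write $W=\langle z\rangle$. Choose $h_1,\dots,h_d\in P^+$ mapping onto a basis of $P^+/SW$, and put $g_x=h_1^{x_1}\cdots h_d^{x_d}$ for $x\in V$. Then $(a,x)\mapsto z^ag_x\omega$ identifies $\mathbb F_2\times V$ with $\Delta_0$.

All squares and commutators of $P$ lie in the central subgroup $W$. Hence $g_xg_{x'}=z^{\beta(x,x')}g_{x+x'}$ with $\beta$ bilinear. Likewise, for $h\in S$ we have $hg_{x'}=z^{\lambda(x')}g_{x'}h$ with $\lambda$ linear. So the general element $z^ag_xh$ of $P^+$ acts on $\Delta_0$ by

$$(a',x')\mapsto\bigl(a+a'+\lambda(x')+\beta(x,x'),\ x+x'\bigr).$$

Thus $\mathcal OP^+$ induces on $\Omega_0=U\times\mathbb F_2\times V$ a subgroup of the group $G$ of Section 2, and $\omega=(0,0,0)$.

Any $\Sigma\in\mathcal F$ is the union of the sets $\tau[\tau,\mathcal O]W$ with $\tau\in\Sigma\cap P$. By Lemma 9, each group $[\tau,\mathcal O]W$ induces $T$ on $\Omega_0$. So for every choice of $\sigma_1\in\Sigma$, the set $\sigma_1\Sigma$ induces a sharply transitive union of cosets of $T$ containing the identity. By Remark 1, every loop yielded by $\Sigma$ is standard. This contradicts the choice of $\mathcal F$. □

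**Theorem 2** *Let $m=\prod_pp^{e_p}$ be a fixed odd number and $t=\sum_pe_p$. There is $c=c(m)>0$ such that, as $n\to\infty$,*

$$f(m\cdot2^n)=\bigl(1+O(2^{-c2^n})\bigr)\,\frac{2^{(n-1+t)(2^{n-1}-1)}}{2^{\binom{n-1}2}\,|GL_{n-1}(2)|\,\prod_pe_p!}.$$

*All but a proportion $O(2^{-c2^n})$ of the isomorphism classes contain a standard loop.*

**Proof** Since $\log\Lambda(m,n)=(d+t)M/2-O(n^2)$, this follows from Propositions 1 and 3. □

The case $m=3$ gives the asymptotic answer for the orders considered in [20].

**Corollary 1** *As $n\to\infty$ we have $f(3\cdot2^n)\sim2^{2^{n-1}-1}f(2^n)$. Almost all Bol-loops of order $3\cdot2^n$ are semidirect products $C_3\rtimes Q$, where $Q$ is a standard loop of order $2^n$.*

**Corollary 2** *Let $x\to\infty$ and $2^n\le x<2^{n+1}$. Almost all Bol-loops of order at most $x$ are proper standard loops of order $2^n$. In particular, they have a central subloop of order 2 with elementary abelian quotient, and they are centrally nilpotent of class two.*

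**Proof** Every $N\le x$ other than $2^n$ has 2-part at most $2^{n-1}$. By Theorem 1, these orders together contribute at most $2^{(1/4+o(1))n2^n}$ loops, whereas $f(2^n)=2^{(1/2+o(1))n2^n}$. By (P), the number of groups of order $2^n$ is negligible as well. Now apply Theorem 2 with $m=1$. □
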